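\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jup}{{J_{+}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\theoremstyle{plain}
\newtheorem{nthm}{Theorem}[section]
\newtheorem{nlem}[nthm]{Lemma}
\newtheorem{ncor}[nthm]{Corollary}

\title{A short proof of logarithmic compression \\ for random features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features make kernel methods affordable on large data sets, but an accurate
approximation can take very many of them. The main theorem of Agrawal, Campbell, Huggins
and Broderick states that the Frank--Wolfe algorithm, run on a random sample of data pairs,
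compresses $\Jup$ random features to $O(\log\Jup)$ weighted ones. Its proof combines an
imported convergence theorem, several concentration bounds, and a limit argument for random
convex hulls. We give a short proof from first principles. The idea is to append to each
feature its own norm, after which a single eigenvalue controls the sampling error, the
progress of Frank--Wolfe, and the limit $\Jup\to\infty$. The only probabilistic tools are
Markov's inequality and the law of large numbers. The proof also removes both nondegeneracy
assumptions of the original theorem, and it needs a number of pairs proportional to
$1/\epsilon$, rather than $1/\epsilon^2$, for squared error $\epsilon$.
\end{abstract}

\section{Introduction}

A kernel method on $N$ observations works with an $N\times N$ matrix, which is often too
large to form. Random Fourier features \citep{rahimi} replace this matrix by a product
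$Z_+Z_+^T$, where $Z_+$ has $\Jup$ columns. The error decays only at the Monte Carlo rate,
so high accuracy calls for large $\Jup$. \citet{agrawal} proposed to keep a small weighted
subset of the columns, chosen by the Frank--Wolfe coreset algorithm of \citet{campbell} from
$S$ sampled matrix entries. Their main theorem says that $O(\log\Jup)$ columns are enough.

Three things have to be shown. Frank--Wolfe must converge geometrically on the sample, a good
fit on the sample must give a good fit on the whole matrix, and the rate must not degenerate
as $\Jup$ grows. These tasks interact, because the sample determines both the norm being
minimized and the polytope over which it is minimized. The original proof uses separate
machinery for each task.

We handle all three with one number $\lambda$ that does not depend on the sample: the smallest
nonzero eigenvalue of the second-moment operator of the features, each extended by its norm.
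This eigenvalue bounds the influence of any one matrix entry, which controls sampling
(Lemma~\ref{lem:sample}). It bounds the coefficients needed to write the residual as an
average of features, which forces Frank--Wolfe to make progress (Lemma~\ref{lem:step}). And it
has a positive limit by the law of large numbers (Theorem~\ref{thm:limit}).

\section{Preliminaries and related work}\label{sec:prelims}

Throughout, we fix data $x_1,\dots,x_N\in\R^p$ and a probability measure $Q$ on $\R^p$, the
spectral measure of the kernel. Draw $\omega_l\sim Q$ and $b_l\sim\mathrm{Unif}[0,2\pi]$
independently for $l=1,2,\dots$. Let $Z_+\in\R^{N\times\Jup}$ have entries
$\cos(\omega_l^Tx_i+b_l)/\sqrt{\Jup}$. For weights $w\in\R_+^{\Jup}$, let $Z(w)$ be $Z_+$ with
column $l$ multiplied by $\sqrt{w_l}$.

Theorem~3.2 of \citet{agrawal} asserts the following. Given $\epsilon$, $\delta$ and $\Jup$,
there are constants $\nu_{\Jup}\in(0,1)$ and $c_\delta^*<\infty$ such that, when
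\begin{equation}\label{eq:original}
J=\Omega\left(-\frac{\log\Jup}{\log\nu_{\Jup}}\right),\qquad
S=\Omega\left(\frac{c^*_\delta}{\epsilon^2}
\left[\frac{\log(1/\epsilon)}{\log\nu_{\Jup}}\right]^4\log\Jup\right),
\end{equation}
the $J$-sparse Frank--Wolfe weights satisfy
\begin{equation}\label{eq:goal}
\frac1{N^2}\|Z_+Z_+^T-Z(w)Z(w)^T\|_F^2\le\epsilon
\end{equation}
with probability at least $1-\delta$. In addition,
$0<\limsup_{\Jup\to\infty}\nu_{\Jup}<1$. They assume that the vectors $x_i\pm x_j$ are
distinct and that $Q$ has an everywhere positive density.

We read this statement as its proof in \citep[Appendix~B]{agrawal} does, in three respects.
\begin{itemize}
\item \emph{Constants.} There the constants depend on the fixed data and kernel, and
$\nu_{\Jup}$ is computed from the realized features. We prove this version and also one with a
nonrandom coefficient.
\item \emph{Accuracy.} There $J$ is set to about $\log(1/\epsilon)/|\log\nu_{\Jup}|$. This has
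the form \eqref{eq:original} for each fixed $\epsilon$. It has that form with an absolute
constant when $\Jup\ge1/\epsilon$, the regime in which the theorem is applied. We make no
claim that $J$ can stay bounded as $\epsilon\to0$.
\item \emph{Pairs.} There, as in the derivation of the algorithm, pairs are drawn from all of
$[N]^2$. The pseudocode in \citep{agrawal} instead draws only pairs $i<j$. We treat both
schemes, measuring the error over the entries that can be drawn. For the second scheme the
diagonal has to be left out; see Section~\ref{sec:theory}.
\end{itemize}

The only earlier proof we know of is the original one, outlined in Table~\ref{tab:compare}.
Its treatment of the $\limsup$ has a gap. It relies on Lemma~A.3 of \citep{agrawal}, which
says that the convex hull of the normalized vectors $(c_ic_j)_{i<j}$, where
$c_i=\cos(\omega^Tx_i+b)$, approaches the whole unit sphere. For three data points, however,
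the product of the three coordinates is $(c_1c_2c_3)^2$. Some coordinate is therefore
nonnegative, and every point of the hull has inner product at most $\sqrt{2/3}$ with
$-(1,1,1)/\sqrt3$. Our proof uses no lemma from \citep{agrawal}.

Several of our ideas have precedents. Geometric convergence of Frank--Wolfe toward an interior
point is classical \citep{guelat,beck}, and the line search estimate that ends
Lemma~\ref{lem:step} is the standard one. \citet{bach} showed that mean embeddings in finite
dimensions are relatively interior under mild conditions. Closest to our approach is
\citet{grunewalder}, who bounds the radius of a ball about the empirical mean, inside the
empirical convex hull, using the smallest nonzero eigenvalue of a covariance operator. His
argument uses the Paley--Zygmund inequality and empirical process theory, and it concerns a
fixed inner product. Comparing sampled and exact norms on a subspace through a bound on point
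evaluations is familiar from least squares \citep{cohen}; Lemma~\ref{lem:sample} is a
second-moment version of that argument. Adding a coordinate to encode a constraint is also a
standard device. Our contribution is the choice of the norm as that coordinate, together with
a progress estimate that tolerates the resulting sampling error.

\begin{table}[t]
\caption{The two arguments. The last row suppresses the dependence on $\delta$ and on each
proof's coefficient $\nu_{\Jup}$.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{2.6cm}p{6.2cm}p{4.6cm}}
\toprule
& \citet{agrawal} & This paper\\
\midrule
Sampling & Two Hoeffding and union bounds; a tail bound for ratios of feature norms; an
$\ell_1$ bound on $w$ & One variance computation\\
Convergence & Quoted from \citep[Theorem~4.4]{campbell} & Proved directly\\
$\Jup\to\infty$ & Limit of convex hulls; VC dimension & Law of large numbers\\
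Assumptions & Distinct $x_i\pm x_j$; positive density & None\\
Number of pairs & $\epsilon^{-2}\log^4(1/\epsilon)\log\Jup$ & $\epsilon^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Random feature compression via one eigenvalue}

We first describe the algorithm, which is unchanged, and define the eigenvalue. We then state
the guarantees. Their proofs are in Appendices~\ref{app:limit} and~\ref{app:main}.

\subsection{Algorithm and notation}\label{sec:alg}

Let $\cP\subseteq[N]^2$ be any nonempty set of pairs. Draw $a_1,\dots,a_S$ uniformly from
$\cP$, independently of each other and of the features. For $g,h\in\R^{\cP}$, put
\[
\ip gh=\frac1{|\cP|}\sum_{a\in\cP}g(a)h(a),\qquad
\ip gh_S=\frac1S\sum_{s=1}^Sg(a_s)h(a_s),
\]
with associated norm $\|\cdot\|$ and seminorm $\|\cdot\|_S$. Write $\avg_l$ for
$\frac1{\Jup}\sum_{l=1}^{\Jup}$, and define
\[
f_l(i,j)=\cos(\omega_l^Tx_i+b_l)\cos(\omega_l^Tx_j+b_l),\qquad
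r(w)=\avg_l w_lf_l,\qquad r=\avg_l f_l .
\]
When $\cP=[N]^2$, the left side of \eqref{eq:goal} equals $\|r-r(w)\|^2$. The $f_l$ are
i.i.d., and almost surely $0<|f_l(a)|\le1$ for all $l$ and $a$. We work on this event and use
no other property of the features.

Set $\sigma_l=\|f_l\|$, $\hs_l=\|f_l\|_S$ and $\hs=\avg_l\hs_l$. All of these lie in $(0,1]$.
The algorithm of \citep{agrawal,campbell} works on the polytope
\[
\cW=\{w\in\R_+^{\Jup}:\ \avg_l w_l\hs_l=\hs\},
\]
which contains the all-ones vector. Its $l$th vertex has one nonzero entry and is mapped by
$r(\cdot)$ to $v_l=\hs f_l/\hs_l$. Since $\|v_l\|_S=\hs$, convexity gives
\begin{equation}\label{eq:ball}
\|r(w)\|_S\le1\qquad\text{for all }w\in\cW.
\end{equation}
Frank--Wolfe starts at a vertex and takes $J-1$ steps, stopping early if $\|r-r(w)\|_S=0$. Each
step chooses $l$ to maximize $\ip{r-r(w)}{v_l}_S$. It then moves to the point of the segment
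from $w$ to vertex $l$ that minimizes $\|r-r(\cdot)\|_S$.\footnote{The closed-form step in
\citep{campbell} minimizes over the whole line, with the same result. Indeed, with $e=r-r(w)$
and $G=\ip e{v_l-r}_S\ge0$, that step size is
$(\|e\|_S^2+G)/(\|e\|_S^2+2G+\|v_l-r\|_S^2)\in[0,1]$.}
The output has at most $J$ nonzero weights. Our results hold for any starting vertex and any
rule for breaking ties.

For the analysis, give $\R^{\cP}\times\R$ the inner product $(g,t)\cdot(g',t')=\ip g{g'}+tt'$,
with norm $|\cdot|$. Define the \emph{extended features} and their second-moment operator by
\[
F_l=(f_l,\sigma_l),\qquad A=\avg_l F_l\otimes F_l ,
\]
where $(F\otimes F)y=(F\cdot y)F$. The operator $A$ is positive definite on
$V=\operatorname{span}\{F_1,\dots,F_{\Jup}\}$ and vanishes on $V^\perp$. Let
$\lambda=\lambda_{\Jup}$ be its smallest eigenvalue on $V$. Since $0<|F_l|^2\le2$, we have
$0<\lambda\le2$. Our compression coefficient is
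\begin{equation}\label{eq:nu}
\nu_{\Jup}=\exp(-\lambda^2/64)\in(0,1).
\end{equation}
It does not depend on $\epsilon$, $\delta$, $J$, $S$ or the sampled pairs.

\subsection{Theoretical results}\label{sec:theory}

The extra coordinate lets us describe the random polytope $\cW$ in terms that do not involve
the sample. The constraint defining $\cW$ says that the last coordinate of
$\avg_l(1-w_l)F_l$ is zero up to sampling error. Frank--Wolfe contracts at rate $\nu_{\Jup}$
for as long as the residual dominates that error, and after that the residual is already small
enough.

\begin{nthm}\label{thm:main}
Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\Jup\in\mathbb N$, and condition on the features.
If
\[
J\ge1+\frac{\log(8/\epsilon)}{|\log\nu_{\Jup}|}
\qquad\text{and}\qquad
S\ge\frac1{\delta\,\epsilon\,(\log\nu_{\Jup})^2},
\]
then the Frank--Wolfe output satisfies $\|r-r(w)\|^2\le\epsilon$ with probability at least
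$1-\delta$. Moreover, as $\Jup\to\infty$, $\nu_{\Jup}$ converges almost surely to a nonrandom
limit $\nu_\infty\in(0,1)$.
\end{nthm}

The last sentence gives the assertion about the $\limsup$. The next corollary, with
$\cP=[N]^2$, gives the rest of Theorem~3.2 of \citep{agrawal} in its original form. (Errors
$\epsilon>1/2$ are covered by the case $\epsilon=1/2$, and for $\Jup=1$ the output is exact.)

\begin{ncor}\label{cor:original}
Let $0<\epsilon\le1/2$, $\Jup\ge2$ and $m=\max(\Jup,1/\epsilon)$. Then
$\|r-r(w)\|^2\le\epsilon$ with probability at least $1-\delta$ whenever
\[
J\ge-C\,\frac{\log m}{\log\nu}
\qquad\text{and}\qquad
S\ge\frac{c_\delta^*}{\epsilon^2}\left[\frac{\log(1/\epsilon)}{\log\nu}\right]^4\log\Jup,
\]
for either of the following choices of constants.
\begin{enumerate}
\item[(a)] $\nu=\nu_{\Jup}$, $C=5$ and $c^*_\delta=1/\delta$. The probability is conditional on
the features.
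\item[(b)] $\nu=\nu_\infty$, $C=5\kappa_\delta$ and $c_\delta^*=2\kappa_\delta^4/\delta$, where
$\kappa_\delta$ is a nonrandom constant independent of $\epsilon$ and $\Jup$. The probability is
over both features and pairs. For all sufficiently large $\Jup$ one may take $\kappa_\delta=2$.
\end{enumerate}
\end{ncor}

\begin{proof}
(a) Put $L=1/|\log\nu_{\Jup}|=64/\lambda^2\ge16$. Then $1+L\log(8/\epsilon)\le5L\log m$. The
present bound on $S$ exceeds the one in Theorem~\ref{thm:main} by the factor
$\epsilon^{-1}L^2\log^4(1/\epsilon)\log\Jup\ge256(\log2)^5>1$.

(b) The ratios $\log\nu_\infty/\log\nu_{\Jup}$ are finite and tend to $1$ almost surely, so
their supremum is almost surely finite. Choose $\kappa_\delta$ so that the supremum exceeds it
with probability at most $\delta/2$. When the ratio is at most $\kappa_\delta$, part (a) applies
with $\delta/2$ in place of $\delta$. For large $\Jup$, the ratio itself exceeds $2$ with
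probability at most $\delta/2$.
\end{proof}

If only pairs $i<j$ are drawn, Theorem~\ref{thm:main} bounds the mean squared error off the
diagonal. No choice of $J$ and $S$ can then give \eqref{eq:goal} in general. To see this, take
$N=\Jup=2$, $x_1\ne x_2$ and a Gaussian kernel. With probability at least $1/2$, the i.i.d.\
numbers $f_1(1,2)$ and $f_2(1,2)$ have the same sign. In that case $v_1=v_2=r$, and the
algorithm stops with one feature. But $Z_+$ has rank two almost surely, so the full Frobenius
error has a positive lower bound that is independent of $J$ and $S$.

Finally, we identify the limit of the compression coefficient.

\begin{nthm}\label{thm:limit}
Let $\lambda_\infty>0$ be the smallest nonzero eigenvalue of $A_\infty=\E[F_1\otimes F_1]$.
Almost surely, $\lambda_{\Jup}\to\lambda_\infty$, and hence
$\nu_{\Jup}\to\nu_\infty=\exp(-\lambda_\infty^2/64)\in(0,1)$.
\end{nthm}

As in \citep{agrawal}, this is a statement about a fixed data set. The constants can be
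pessimistic, since $\lambda\le2/\dim V$. Some dependence on the data is unavoidable: if
$Z_+Z_+^T$ is close to $I/2$, then every matrix of rank at most $N/2$ leaves an error in
\eqref{eq:goal} of at least about $1/(8N)$. The proof in \citep{agrawal} uses a different
choice of $\nu_{\Jup}$, defined through the distance from $r$ to the boundary of the sampled
polytope. We do not address their separate explicit estimate for that quantity
\citep[Theorem~3.4]{agrawal}.

\section{Conclusion}

Logarithmic compression of random features follows from three elementary consequences of one
eigenvalue bound. The argument applies to any i.i.d.\ features with $0<|f_l|\le1$, so it is not
specific to Fourier features. It would be useful to replace the smallest eigenvalue by a
quantity that ignores directions too small to affect the error, since this could give bounds
that are informative at moderate $J$.

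\appendix

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\begin{proof}
Let $V_\infty$ be the range of $A_\infty$. It is nonzero because $F_1\neq0$. If
$y\in\ker A_\infty$, then $\E(F_l\cdot y)^2=y\cdot A_\infty y=0$. Applying this to a basis of the
kernel shows that almost surely every $F_l$ lies in $V_\infty$. We may therefore regard $A$ and
$A_\infty$ as operators on the finite-dimensional space $V_\infty$. By the strong law of large
numbers, $A\to A_\infty$ almost surely, so the smallest eigenvalue of $A$ on $V_\infty$ tends to
$\lambda_\infty>0$. Once that eigenvalue is positive, it equals $\lambda_{\Jup}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The features are fixed throughout this section. The first lemma compares the two norms.

\begin{nlem}\label{lem:sample}
Let $\eta>0$. With probability at least $1-1/(S\lambda^2\eta^2)$,
\begin{equation}\label{eq:event}
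\bigl|\,\|g\|_S^2-\|g\|^2\bigr|\le\eta\,|y|^2\qquad\text{for all }y=(g,t)\in V.
\end{equation}
\end{nlem}

\begin{proof}
For $a\in\cP$, let $\phi_a\in V$ represent evaluation at $a$, so that $\phi_a\cdot(g,t)=g(a)$
for all $(g,t)\in V$. Then
\[
\lambda|\phi_a|^2\le\phi_a\cdot A\phi_a=\avg_l f_l(a)^2\le1 .
\]
We have $\|g\|_S^2-\|g\|^2=y\cdot\Delta y$, where
\[
\Delta=\frac1S\sum_{s=1}^S\bigl(\phi_{a_s}\otimes\phi_{a_s}-\E[\phi_{a_s}\otimes\phi_{a_s}]\bigr).
\]
The summands are independent and centered, so the Frobenius norm of $\Delta$ satisfies
$\E\|\Delta\|_F^2\le\E|\phi_{a_1}|^4/S\le1/(S\lambda^2)$. By Markov's inequality,
$\|\Delta\|_F\le\eta$ with the stated probability, and this implies \eqref{eq:event}.
\end{proof}

The second lemma is deterministic.

\begin{nlem}\label{lem:step}
Suppose \eqref{eq:event} holds with $0<\eta\le\lambda/16$. Let $w\in\cW$, $e=r-r(w)$ and
$\rho=\|e\|_S$.
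\begin{enumerate}
\item[(a)] We have $\|e\|^2\le2\max(\rho,16\eta)^2$.
\item[(b)] If $\rho\ge16\eta$, then a Frank--Wolfe step from $w$ gives weights $w'$ with
$\|r-r(w')\|_S^2\le\nu_{\Jup}\rho^2$.
\end{enumerate}
\end{nlem}

\begin{proof}
(a) Note that $\eta\le1/8$. Applying \eqref{eq:event} to $F_l$ gives
$|\hs_l^2-\sigma_l^2|\le2\eta\sigma_l^2$. In particular $\hs_l\ge\frac34\sigma_l$, and so
\begin{equation}\label{eq:norms}
|\hs_l-\sigma_l|\le\frac{2\eta\sigma_l^2}{\sigma_l+\hs_l}\le2\eta\hs_l .
\end{equation}
Consider the extended residual $y=\avg_l(1-w_l)F_l=(e,t)\in V$. Since $w\in\cW$, we have
$\avg_l(1-w_l)\hs_l=0$. Hence
\[
|t|=\bigl|\avg_l(1-w_l)(\sigma_l-\hs_l)\bigr|\le2\eta\avg_l(1+w_l)\hs_l=4\eta\hs\le4\eta .
\]
Applying \eqref{eq:event} to $y$ gives $(1-\eta)|y|^2\le\rho^2+t^2$. Therefore
\begin{equation}\label{eq:y}
\|e\|^2\le|y|^2\le\tfrac87\bigl(\rho^2+16\eta^2\bigr)\le2\max(\rho,16\eta)^2 .
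\end{equation}

(b) We first rewrite the residual with uniformly small coefficients. Put
$\alpha_l=F_l\cdot A^{-1}y$, with the inverse taken on $V$. Then $\avg_l\alpha_lF_l=y$. Also
$|F_l|\le\sqrt2$, and $|y|\le\sqrt2\rho$ by \eqref{eq:y}. Thus
\[
\avg_l\alpha_lf_l=e,\qquad \avg_l\alpha_l\sigma_l=t,\qquad |\alpha_l|\le2\rho/\lambda .
\]
Together with \eqref{eq:norms}, this gives
$|\avg_l\alpha_l\hs_l|\le4\eta+4\eta\rho/\lambda\le\rho/2$.

Next let $\mu=\max_l\ip e{f_l}_S/\hs_l$, so that $|\mu|\le\rho$ by Cauchy--Schwarz. The point
$v\in\{v_1,\dots,v_{\Jup}\}$ chosen by Frank--Wolfe has $\ip ev_S=\mu\hs$. The numbers
$\xi_l=\mu\hs_l-\ip e{f_l}_S$ are nonnegative, and their average is $G=\ip e{v-r}_S$.
Consequently
\[
\rho^2=\avg_l\alpha_l\ip e{f_l}_S
=\mu\avg_l\alpha_l\hs_l-\avg_l\alpha_l\xi_l
\le\frac{\rho^2}2+\frac{2\rho}\lambda\,G ,
\]
which yields $G\ge\lambda\rho/4$.

The search direction $u=v-r(w)$ therefore has $\ip eu_S=G+\rho^2\ge\lambda\rho/4$. By
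\eqref{eq:ball}, $\|u\|_S\le2$ and $\rho\le2$. The line search does at least as well as the step
size $\gamma=\lambda\rho/16\in[0,1]$, for which
\[
\|e-\gamma u\|_S^2\le\rho^2-\frac{\gamma\lambda\rho}2+4\gamma^2
=\Bigl(1-\frac{\lambda^2}{64}\Bigr)\rho^2\le\nu_{\Jup}\rho^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\lambda\sqrt\epsilon/64$. Then $\eta\le\lambda/16$, $(16\eta)^2\le\epsilon/4$ and
$\lambda^2\eta^2=\epsilon(\log\nu_{\Jup})^2$. By Lemma~\ref{lem:sample} and the hypothesis on
$S$, the event \eqref{eq:event} has probability at least $1-\delta$. Assume that it occurs.

The quantity $\rho^2=\|r-r(w)\|_S^2$ starts at no more than $4$ and never increases. By
Lemma~\ref{lem:step}(b), each step multiplies it by at most $\nu_{\Jup}$ until $\rho<16\eta$.
After $J-1$ steps, the hypothesis on $J$ gives
\[
\max(\rho,16\eta)^2\le\max\bigl(4\nu_{\Jup}^{J-1},\,(16\eta)^2\bigr)\le\epsilon/2 .
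\]
Lemma~\ref{lem:step}(a) now shows that $\|r-r(w)\|^2\le\epsilon$. The convergence of
$\nu_{\Jup}$ is Theorem~\ref{thm:limit}.
\end{proof}

\begin{thebibliography}{8}

\bibitem[Agrawal et~al.(2019)]{agrawal}
R.~Agrawal, T.~Campbell, J.~H. Huggins, and T.~Broderick.
\newblock Data-dependent compression of random features for large-scale kernel approximation.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics},
pages 1822--1831, 2019. Statement numbers refer to arXiv:1810.04249.

\bibitem[Bach et~al.(2012)]{bach}
F.~Bach, S.~Lacoste-Julien, and G.~Obozinski.
\newblock On the equivalence between herding and conditional gradient algorithms.
\newblock In \emph{International Conference on Machine Learning}, 2012.

\bibitem[Beck and Teboulle(2004)]{beck}
A.~Beck and M.~Teboulle.
\newblock A conditional gradient method with linear rate of convergence for solving convex
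linear systems.
\newblock \emph{Mathematical Methods of Operations Research}, 59:235--247, 2004.

\bibitem[Campbell and Broderick(2019)]{campbell}
T.~Campbell and T.~Broderick.
\newblock Automated scalable {Bayesian} inference via {Hilbert} coresets.
\newblock \emph{Journal of Machine Learning Research}, 2019. arXiv:1710.05053.

\bibitem[Cohen et~al.(2013)]{cohen}
A.~Cohen, M.~A. Davenport, and D.~Leviatan.
\newblock On the stability and accuracy of least squares approximations.
\newblock \emph{Foundations of Computational Mathematics}, 13:819--834, 2013.

\bibitem[Gr\"unew\"alder(2022)]{grunewalder}
S.~Gr\"unew\"alder.
\newblock Compressed empirical measures (in finite dimensions).
\newblock \emph{arXiv:2204.08847}, 2022.

\bibitem[Gu\'elat and Marcotte(1986)]{guelat}
J.~Gu\'elat and P.~Marcotte.
\newblock Some comments on {Wolfe}'s `away step'.
\newblock \emph{Mathematical Programming}, 35:110--119, 1986.

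\bibitem[Rahimi and Recht(2007)]{rahimi}
A.~Rahimi and B.~Recht.
\newblock Random features for large-scale kernel machines.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2007.

\end{thebibliography}

\end{document}
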